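\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\begin{document}

\title{Sharp limits of summation inequalities for a class of discrete-time Lyapunov--Krasovskii functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much sharper summation inequalities can add to the criterion of Hien and Trinh for the system $x(k+1)=Ax(k)+A_dx(k-h(k))$, $h_1\le h(k)\le h_2$. We prove a necessary condition for their functional to decrease. It holds whatever inequalities are used, and it persists when sums of the state difference of any multiplicity are added. If $A$ is Schur stable and $A_d=\eps B$ with $B$ not nilpotent, the largest certified width $h_2-h_1$ is asymptotic to $\kappa/(\gamma\eps)$ as $\eps\to0$, where $\gamma$ depends only on $A,B$. Here $\kappa=\sqrt7$ for their criterion with a block-diagonal slack matrix, $\kappa=3$ for their full criterion, and $\kappa=\sqrt{12}$ for the best possible criterion in the class. We also show, for every system and order, that triple sums over the fixed segment $[k-h_1,k]$ can be eliminated exactly, provided that positivity is imposed on the whole functional and not term by term. Quadruple sums cannot always be eliminated.
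\end{abstract}

\section{Introduction}

Delays in digital and networked control loops are often known only to lie in an interval. The usual way to prove stability for such loops is to choose a Lyapunov--Krasovskii functional (LKF), estimate its difference by summation inequalities, and solve the resulting linear matrix inequalities (LMIs). A criterion is then judged by the width of the delay interval that it certifies.

Much effort has gone into the inequalities. Jensen's inequality was followed by Wirtinger-based \cite{SGF}, auxiliary-function \cite{NTP}, Bessel-type \cite{GKNT} and free-matrix-based \cite{CXJZ} inequalities. Hien and Trinh \cite{HT} refined both the single and the double Jensen inequality. They applied the refinements, together with the reciprocally convex lemma \cite{PKJ}, to an LKF with triple sums, the discrete counterpart of the triple integrals in \cite{SLCR}.

Less is known about where this process ends. Several families of inequalities are equivalent to each other \cite{GT,FSNX}, and a sharper inequality may bring nothing unless the LKF is augmented \cite{ZHJW}. For a constant delay in continuous time, Bessel--Legendre conditions become necessary as their order grows \cite{BSG}. Gyurkovics et al.\ \cite[Sec.~5.3]{GKNT} observed numerically that multiple sums did not improve their bounds on a constant delay at a fixed order. To our knowledge, this observation has not been explained, and no sharp limit valid for all summation inequalities is known for time-varying delays.

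In this paper we work with the exact difference of the LKF, so that our negative results apply to every bounding technique. The contributions are as follows.
\begin{itemize}
\item On the segment $[k-h_1,k]$, triple sums can be absorbed into the other terms without enlarging the augmented vector, if positivity is imposed on the LKF as a whole. The single Bessel inequality is then lossless on that segment (Theorem~\ref{th:elim}). At every positive order, there is a system for which quadruple sums cannot be absorbed (Example~\ref{ex:quad}).
\item The LKF of \cite{HT}, enlarged by arbitrary multiple sums of the state difference, must satisfy an explicit frequency inequality (Theorem~\ref{th:ceiling}). In the limit of a weak delayed term with $A$ Schur stable, we find the exact constants for this class and for both criteria of \cite{HT} (Theorem~\ref{th:const}). In that limit, the width certified by \cite[Theorem~1]{HT} can be increased within the class by the factor $2/\sqrt3$, about $15.5\%$, and by no more.
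\item Suppose that the LKF is augmented by $N$ arbitrary weighted sums over the varying segment, through a positive semidefinite form. Then $\rho(A_d)(h_2-h_1)$ is asymptotically at most $\pi\sqrt{N+1}$ for wide intervals, and the constant $\pi$ is optimal (Theorem~\ref{th:N}).
\end{itemize}
The last two results do not cover LKFs that depend on $h(k)$ or contain double sums of the state itself over the varying segment, such as those in \cite{ZCZHW,ETB}.

Section II defines the classes of functionals and collects three lemmas. Section III treats triple sums. Section IV gives the limits for time-varying delays and two examples.

\section{Preliminaries}

\textbf{Notations:} For a symmetric matrix $R$, definite or not, $|x|_R^2=x^*Rx$. For $R>0$, $\|\cdot\|_R$ is the induced matrix norm. The spectral radius is $\rho(\cdot)$. Real quadratic forms are extended to complex vectors as Hermitian forms, which preserves inequalities between them.

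Consider the system
\begin{equation}\label{sys}
x(k+1)=Ax(k)+A_dx(k-h(k)),\qquad 1\le h_1\le h(k)\le h_2,
\end{equation}
in $\mathbb R^n$, and put $\ell=h_1$, $H=h_2-h_1$. A history is $\phi=(x_0,\dots,x_{h_2})$, where $x_j=x(k-j)$. If the current delay is $h$, we put $x_{-1}=Ax_0+A_dx_h$ and $y_j=x_{j-1}-x_j$ for $j\ge0$. A superscript $+$ denotes the value at the next history $(x_{-1},\dots,x_{h_2-1})$, and $\Delta_hV=V^+-V$. A quadratic form $V$ \emph{certifies} $[h_1,h_2]$ if it is positive definite and $\Delta_hV$ is negative definite for every integer $h\in[h_1,h_2]$.

For $H\ge2$, let $\sigma=\sum_{j=1}^Hx_{\ell+j}$, and let $\mathcal V$ be the class of functionals
\begin{equation}\label{class}
V=V_0(x_0,\dots,x_\ell,\sigma)+\sum_{j=1}^H|x_{\ell+j}|_Q^2+\sum_{j=1}^H\sum_{i=1}^{\ell+j}|y_i|_{W_j}^2 .
\end{equation}
Here $V_0$ is any quadratic form, $Q$ is symmetric, and the weights $W_j>0$ are arbitrary. Double, triple and quadruple sums correspond to weights of degree $0$, $1$ and $2$ in $j$. With $W=\sum_jW_j$, we have $\sigma^+=\sigma+x_\ell-x_{h_2}$ and
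\begin{equation}\label{diff}
\Delta_hV=V_0^+-V_0+|x_\ell|_Q^2-|x_{h_2}|_Q^2+|y_0|_W^2-\sum_{j=1}^H|y_{\ell+j}|_{W_j}^2 .
\end{equation}

The LKF of \cite{HT} is the case $Q=Q_2$, $W_j=HR_2+jS_2$ and
\[
V_0=|\tilde x|_P^2+\sum_{j=1}^\ell|x_j|_{Q_1}^2+\sum_{j=1}^\ell\sum_{i=1}^j|y_i|_{\ell R_1+jS_1}^2,\qquad
\tilde x=\col\Big\{x_0,\sum_{j=1}^\ell x_j,\sigma,\sum_{j=1}^\ell(\ell+1-j)x_j\Big\}.
\]
We recall its LMIs in this notation. They treat the entries of $\zeta_0=\col\{x_0,x_\ell,x_h,x_{h_2},\nu_1,\dots,\nu_6\}$ as independent variables. The entries $\nu_1,\nu_4$ are the means of $x_0,\dots,x_\ell$ with weights $1$ and $\ell+1-j$. The pairs $\nu_2,\nu_5$ and $\nu_3,\nu_6$ are the corresponding means over $[\ell,h]$ and $[h,h_2]$. Both $\tilde x$ and $\tilde x^+$ are linear in $\zeta_0$; in particular,
\begin{equation}\label{sigma}
\sigma=(h-\ell+1)\nu_2+(h_2-h+1)\nu_3-x_\ell-x_h .
\end{equation}
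The matrix $\Pi(h)$ of \cite{HT} represents the form
\begin{equation}\label{Pi}
\Pi_h=|\tilde x^+|_P^2-|\tilde x|_P^2+|x_0|_{Q_1}^2+|x_\ell|_{Q_2-Q_1}^2-|x_{h_2}|_{Q_2}^2+|y_0|_{W'+W}^2-E_1-E_2,
\end{equation}
where $W'=\sum_{j=1}^\ell(\ell R_1+jS_1)$.

The form $E_1$, denoted there by $\Pi_3+\Pi_5$, is linear in $(R_1,S_1)$ and involves only $x_0,x_\ell,\nu_1,\nu_4$. It is a positive semidefinite lower bound for $\sum_{j=1}^\ell|y_j|^2_{\ell R_1+jS_1}$. If $R_1>0$ and $x_0=x_\ell=0$, it is positive definite in $(\nu_1,\nu_4)$. The form $E_2$, denoted there by $\Pi_4+\Pi_6$, is
\begin{equation}\label{E2}
E_2=|a|_{\tilde R}^2+|b|_{\tilde R}^2+2a^TXb+J(a)+J(b),
\end{equation}
where $\tilde R=\diag\{R_2,3R_2,5R_2\}$, $J(a)=\frac12|a_1-a_0|_{S_2}^2+|a_1-a_2|_{S_2}^2$ and
\begin{align*}
a&=\col\{a_0,a_1,a_2\}=\col\{x_\ell-x_h,\ x_\ell+x_h-2\nu_2,\ x_\ell-x_h+6\nu_2-6\nu_5\},\\
b&=\col\{b_0,b_1,b_2\}=\col\{x_h-x_{h_2},\ x_h+x_{h_2}-2\nu_3,\ x_h-x_{h_2}+6\nu_3-6\nu_6\}.
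\end{align*}
The \emph{full criterion} \cite[Theorem~1]{HT} asks for $P,Q_i,R_i,S_i>0$ and $X$ such that
\begin{equation}\label{lmi}
\begin{bmatrix}\tilde R&X\\X^T&\tilde R\end{bmatrix}\ge0,\qquad \Pi_{h_1}<0,\qquad \Pi_{h_2}<0 .
\end{equation}
The \emph{diagonal criterion} \cite[Remark~6]{HT} also requires $X=\diag\{X_1,X_2,X_3\}$.

The following lemmas are known or elementary.

\begin{lemma}[Strict Kalman--Yakubovich--Popov lemma \cite{IH}]\label{lm:kyp}
Let $\mathcal A,\mathcal B$ be complex matrices and $M$ a Hermitian form. Suppose that $M(\xi,u)<0$ whenever $(\xi,u)\ne0$ and $\mathcal A\xi+\mathcal Bu=\lambda\xi$ for some $|\lambda|=1$. Then there is a Hermitian $P$ such that $|\mathcal A\xi+\mathcal Bu|_P^2-|\xi|_P^2+M(\xi,u)$ is negative definite. For real data, $P$ can be taken real.
\end{lemma}

Let $p_0,\dots,p_{\ell-1}$ be the orthonormal polynomials for the counting measure on $\{1,\dots,\ell\}$. Put $\mu_r=\sum_{j=1}^\ell p_r(j)x_j$ and $\lambda_r=r(r+1)/2$. The next identity is a form of their classical difference equation \cite{NSU}.

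\begin{lemma}\label{lm:hahn}
For every symmetric $S$,
\[
\frac12\sum_{i=1}^\ell(i-1)(\ell+1-i)|y_i|_S^2=\sum_{r=0}^{\ell-1}\lambda_r|\mu_r|_S^2 .
\]
\end{lemma}

\begin{proof}
For scalar sequences and $S=1$, the left side is the form of the symmetric operator
\[
(\mathcal Lx)_j=\tfrac12(j-1)(\ell+1-j)(x_j-x_{j-1})+\tfrac12j(\ell-j)(x_j-x_{j+1}),\qquad 1\le j\le\ell.
\]
This operator maps $j^r$ to $\lambda_rj^r$ plus terms of lower degree. Hence $\mathcal Lp_r=\lambda_rp_r$. The general case follows by considering $\mathcal L\otimes S$.
\end{proof}

Let $g$ be the even $H$-periodic sequence with $g(j)=1-6j(H-j)/(H^2-1)$ for $0\le j\le H$. Put $d(j)=g(j-1)-g(j)$, so that $d(j)=6(H+1-2j)/(H^2-1)$ for $1\le j\le H$. Then
\begin{equation}\label{g}
g(0)=1,\quad \sum_{j=1}^Hg(j)=\sum_{j=1}^Hd(j)=0,\quad |d(j)|\le\frac6{H+1},\quad \frac1H\sum_{j=1}^Hd(j)^2=\frac{12}{H^2-1}.
\end{equation}
This gives a discrete version of an Ostrowski-type inequality \cite{BDS}.

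\begin{lemma}\label{lm:cyc}
Let $R>0$, $m=\sigma/H$ and $E=H\sum_{j=1}^H|y_{\ell+j}|_R^2$. For $0\le t\le H$,
\[
E\ge|x_\ell-x_{h_2}|_R^2+\frac{12H^2}{H^2-1}\Big|x_{\ell+t}-m-\frac{H+1-2t}{2H}(x_\ell-x_{h_2})\Big|_R^2 .
\]
\end{lemma}

\begin{proof}
Subtracting the linear interpolant of $x_\ell$ and $x_{h_2}$ lowers $E$ by the first term and leaves the second unchanged. So we may assume $x_\ell=x_{h_2}=0$. Summation by parts over a period gives
\[
\sum_{j=1}^Hd(j-t)y_{\ell+j}=\frac{12H}{H^2-1}(x_{\ell+t}-m).
\]
The Cauchy--Schwarz inequality and \eqref{g} complete the proof.
\end{proof}

\section{Elimination of triple sums}

Fix an order $0\le N<\ell$. Let $\hat y$ be the orthogonal projection of $(y_1,\dots,y_\ell)$ onto the polynomials in $j$ of degree at most $N$. The Bessel inequality of order $N$ is $\sum_j|y_j|_R^2\ge\sum_j|\hat y_j|_R^2$. We have
\[
x_\ell=x_0-\sum_{i=1}^\ell y_i,\qquad \mu_r=x_0\sum_{j=1}^\ell p_r(j)-\sum_{i=1}^\ell y_i\sum_{j=i}^\ell p_r(j),
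\]
and the last inner sum has degree exactly $r+1$ in $i$. Therefore $(x_0,\hat y)$ and $(x_0,x_\ell,\mu_0,\dots,\mu_{N-1})$ are in linear bijection. Let $\hat\phi$ be the history obtained from $\phi$ by replacing $y_1,\dots,y_\ell$ by $\hat y$, while keeping $x_0$ and all $x_j$ with $j\ge\ell$.

\begin{theorem}\label{th:elim}
Let $R>0$, let $Q,S$ be symmetric, and put $j_0=(\ell+1)/2$. Let $V_1$ be a quadratic functional whose differences $\Delta_hV_1$ depend on $x_1,\dots,x_{\ell-1}$ only through $\mu_0,\dots,\mu_{N-1}$. Define
\begin{align}
V&=V_1+\sum_{j=1}^\ell|x_j|_Q^2+\sum_{j=1}^\ell\sum_{i=1}^j|y_i|_{R+(j-j_0)S}^2,\label{Vtriple}\\
\tilde V&=V_1-\sum_{r<N}(\lambda_N-\lambda_r)|\mu_r|_S^2+\sum_{j=1}^\ell|x_j|_{Q+\lambda_NS}^2+\sum_{j=1}^\ell\sum_{i=1}^j|y_i|_R^2.\label{Vdouble}
\end{align}
Then, for every history $\phi$ and every $h\in[h_1,h_2]$,
\begin{equation}\label{elim}
\Delta_h\tilde V(\phi)=\Delta_hV(\hat\phi)-\sum_{j=1}^\ell|y_j-\hat y_j|_R^2 .
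\end{equation}
In particular, if $V$ certifies $[h_1,h_2]$, then so does $\tilde V$. The upper bound on $\Delta_h\tilde V(\phi)$ given by the Bessel inequality of order $N$ is exactly $\Delta_hV(\hat\phi)$.
\end{theorem}

\begin{proof}
Since $\sum_{j=i}^\ell(j-j_0)=(i-1)(\ell+1-i)/2$, Lemma~\ref{lm:hahn} shows that the part of \eqref{Vtriple} containing $S$ is $\sum_r\lambda_r|\mu_r|_S^2$. By Parseval's identity,
\[
V-\tilde V=\sum_{r>N}(\lambda_r-\lambda_N)|\mu_r|_S^2 .
\]
Now $\mu_r^+-\mu_r=\sum_jp_r(j)y_j$, which vanishes at $\hat\phi$ for $r>N$. Hence $\Delta_h\tilde V(\hat\phi)=\Delta_hV(\hat\phi)$.

The only term of $\Delta_h\tilde V$ that changes between $\phi$ and $\hat\phi$ is $-\sum_{j=1}^\ell|y_j|_R^2$. Orthogonality gives \eqref{elim} and the statement about the Bessel bound.

If $V$ certifies the interval, then $\Delta_h\tilde V$ is negative definite by \eqref{elim}. Along every solution, $\tilde V$ decreases and tends to zero. It is therefore positive definite.
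\end{proof}

The LKF of \cite{HT} has the form \eqref{Vtriple} with $N=2$, $Q=Q_1$, $S=S_1$ and $R=\ell R_1+j_0S_1$. The elimination also works at the level of its LMIs.

\begin{corollary}\label{cor}
Let $\ell\ge3$. In \eqref{Pi}, replace $E_1$ by any quadratic form in $\zeta_0$ that bounds $\sum_{j=1}^\ell|y_j|^2_{\ell R_1+jS_1}$ from below for all $x_0,\dots,x_\ell$ and all values of the remaining entries of $\zeta_0$. Suppose that the resulting criterion is feasible. Then \eqref{lmi} is feasible with $S_1=0$ and $E_1=\ell\sum_j|\hat y_j|_{R_1}^2$, $N=2$, when $P>0$ is relaxed to
\begin{equation}\label{relax}
|\tilde x|_P^2+|\mu_0|_{Q_1}^2+|\mu_1|_{Q_1}^2>0\qquad\text{for all }\tilde x\ne0 .
\end{equation}
These reduced conditions still imply asymptotic stability.
\end{corollary}

\begin{proof}
Change $P,Q_1,R_1$ as in \eqref{Vdouble}. The left side of \eqref{relax} increases by $|\mu_1|_{S_1}^2$, so \eqref{relax} holds. Every value of $(x_0,x_\ell,\nu_1,\nu_4)$ comes from a sequence with $y=\hat y$. On that sequence $V-\tilde V$ has zero difference. The new $\Pi_h$ thus equals the old one with $E_1$ replaced by the exact sum, and so it is no larger. Finally, \eqref{relax} and Bessel's inequality make the new LKF positive definite.
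\end{proof}

\begin{remark}
No double summation inequality can therefore improve on the single Bessel inequality on $[k-h_1,k]$. The inequality for $N=2$ is written out in \cite{NTP,GKNT}, and relaxed positivity is used as in \cite{SG}. For $h_1=h_2$ and any $N$, the same argument shows that triple sums add nothing to the hierarchy of \cite{GKNT} under relaxed positivity, in agreement with the computations there. Since $S$ may have any sign, triple sums nested in either direction are covered. Theorem~\ref{th:elim} makes no claim about $S_2$, whose segment contains the delayed state.
\end{remark}

\section{Limits for systems with time-varying delay}

\subsection{Bounds on the certified width}

The first result holds for every system \eqref{sys}. Its proof averages over test histories whose differences have the same mean size at every position of the segment, up to a controlled term. No choice of weights can then be favourable.

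\begin{theorem}\label{th:ceiling}
Suppose that $V\in\mathcal V$ certifies $[h_1,h_2]$. If $|z|=1$ and $u,v\in\mathbb C^n$ satisfy $(zI-A)v=A_du$, then
\begin{equation}\label{ceiling}
\Big(|z-1|^2-\frac{36}{(H+1)^2}\Big)|v|_W^2\le\frac{12}{H^2-1}|u|_W^2 .
\end{equation}
\end{theorem}

\begin{proof}
There is no nonzero equilibrium, so $I-A-A_d$ is invertible. Put
\[
v_1=z^{-\ell}v,\qquad s=(I-A-A_d)^{-1}A_d(v_1-u).
\]
For $t=1,\dots,H$, take the delay $h=\ell+t$ and the history
\begin{align*}
x_j&=z^{-j}v+g(t)s, &&0\le j\le\ell,\\
x_{\ell+j}&=g(j)v_1+\big(g(j-t)-g(t)\big)u+g(t)s, &&0\le j\le H .
\end{align*}
The two formulas agree at $x_\ell$. Also $x_{h_2}=x_\ell$, so the terms with $Q$ in \eqref{diff} cancel. Next, $x_h=u+g(t)(v_1-u+s)$, and the choice of $s$ gives $x_{-1}=zv+g(t)s$. By \eqref{g}, $\sigma^+=\sigma=Hg(t)(s-u)$.

The argument of $V_0$ therefore moves from $\xi+g(t)\xi'$ to $z\xi+g(t)\xi'$, where
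\[
\xi=(v,z^{-1}v,\dots,z^{-\ell}v,0),\qquad \xi'=(s,\dots,s,H(s-u)).
\]
Since $|z|=1$ and $g$ has mean zero, the average of $V_0^+-V_0$ over $t$ is zero.

Finally, $y_0=(z-1)v$ and $y_{\ell+j}=d(j)v_1+d(j-t)u$. Averaging \eqref{diff} over $t$ and using \eqref{g}, we obtain
\[
0\ge|z-1|^2|v|_W^2-\sum_{j=1}^Hd(j)^2|v|_{W_j}^2-\frac{12}{H^2-1}|u|_W^2 .
\]
The bound on $|d(j)|$ gives \eqref{ceiling}.
\end{proof}

\begin{remark}
The proof uses only $\Delta_hV\le0$ and the absence of nonzero equilibria. Hence \eqref{ceiling} applies to every stability criterion obtained by bounding the difference of a functional in $\mathcal V$, regardless of its inequalities, slack matrices and positivity conditions.
\end{remark}

The criteria of \cite{HT} satisfy a similar bound with smaller constants.

\begin{lemma}\label{lm:lmi}
Let $z,u,v$ be as in Theorem~\ref{th:ceiling}. If the full criterion is feasible, then
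\[
H|z-1|\,|v|_W\le\kappa\big(|u|_W+|v|_W\big)
\]
with $\kappa=3$. If the diagonal criterion is feasible, this holds with $\kappa=\sqrt7$.
\end{lemma}

\begin{proof}
We evaluate $\Pi_{h_2}$ at a test vector. Take $x_0,x_\ell,\nu_1,\nu_4$ from the sequence $x_j=z^{-j}v$, and put
\[
x_{h_2}=v_1=z^{-\ell}v,\qquad x_h=u,\qquad \nu_3=\frac{u+v_1}2,\qquad \nu_2=\frac{\nu_3}{H+1}.
\]
Choose $\nu_5,\nu_6$ so that $a_2=b_2=0$. By \eqref{sigma}, $\sigma=\sigma^+=0$. Thus $\tilde x^+=z\tilde x$, and the terms with $P,Q_1,Q_2$ in \eqref{Pi} cancel. Also $E_1\le|y_0|_{W'}^2$. It follows that $|z-1|^2|v|_W^2\le E_2$, where
\[
a=\col\Big\{v_1-u,\frac H{H+1}(v_1+u),0\Big\},\qquad b=\col\{u-v_1,0,0\}.
\]

Regard $E_2^{1/2}$ as a seminorm in $(u,v_1)$. For $v_1=0$ we have
\[
|a|_{\tilde R}\le2|u|_{R_2},\qquad |b|_{\tilde R}=|u|_{R_2},\qquad J(a)+J(b)\le\tfrac72|u|_{S_2}^2 .
\]
By \eqref{lmi}, the cross term in \eqref{E2} is at most $4|u|_{R_2}^2$. If $X$ is block diagonal, it is at most $2|u|_{R_2}^2$. Hence
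\[
E_2\le\kappa^2|u|_{R_2+S_2/2}^2\le\kappa^2|u|_W^2/H^2.
\]
For $u=0$, the same estimates hold with $v_1$ in place of $u$. The triangle inequality finishes the proof.
\end{proof}

We now show that all three constants are attained. Let $A$ be Schur stable, $A_d=\eps B$ with $\eps>0$, and
\[
G(z)=(zI-A)^{-1}B,\qquad \gamma_R=\max_{|z|=1}|z-1|\,\|G(z)\|_R,\qquad \gamma=\inf_{R>0}\gamma_R .
\]
Gains of this type appear in the sufficient small-gain conditions of \cite{KL}. Since $(z-1)G(z)\to B$ as $z\to\infty$, the maximum principle gives $\gamma\ge\rho(B)$. In particular, $\gamma>0$ if $B$ is not nilpotent.

\begin{theorem}\label{th:const}
Let $A$ be Schur stable, $\gamma>0$, and fix $h_1\ge1$. Let $H_{\rm diag}(\eps)$, $H_{\rm full}(\eps)$ and $H_{\mathcal V}(\eps)$ be the largest widths $H$ certified by the diagonal criterion, by the full criterion, and by some $V\in\mathcal V$. As $\eps\to0$,
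\[
\gamma\eps H_{\rm diag}(\eps)\to\sqrt7,\qquad \gamma\eps H_{\rm full}(\eps)\to3,\qquad \gamma\eps H_{\mathcal V}(\eps)\to\sqrt{12}.
\]
\end{theorem}

\begin{proof}
Let $\kappa$ be the asserted limit.

\emph{Upper bounds.} In each case, Theorem~\ref{th:ceiling} or Lemma~\ref{lm:lmi}, applied with $v=\eps G(z)u$, gives
\[
\eps(H-1)|z-1|\,\|G(z)\|_W\le\kappa+6\eps\|G(z)\|_W,\qquad |z|=1 .
\]
Consider the finite-dimensional space of functions $f=p/\det(zI-A)$ with $\deg p<n$. The maxima of $|f|$ and of $|(z-1)f|$ on the unit circle are equivalent norms on this space, and it contains every function $v^*G(z)u$. Therefore $\max_z\|G(z)\|_W\le C_A\gamma_W$, with $C_A$ independent of $W$. We get $\eps\gamma_W(H-1-6C_A)\le\kappa$, and so
\[
H\le\frac{\kappa}{\gamma\eps}+1+6C_A .
\]

\emph{Construction for the lower bounds.} Fix $0<\theta<\kappa$ and $\beta>\gamma$. It suffices to certify $H=\lfloor\theta/(\beta\eps)\rfloor$ for all small $\eps$. Choose $R>0$ with $\gamma_R<\beta$, and write $|\cdot|$ for $|\cdot|_R$, blockwise on tuples. By Lemma~\ref{lm:kyp}, there are $P_0$ and $\eta_0>0$ such that, for all $p,w$,
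\[
|Ap+Bw|_{P_0}^2-|p|_{P_0}^2+|(A-I)p+Bw|^2\le\beta^2|w|^2-\eta_0|p|^2 .
\]
Taking $w=0$ shows that $P_0>0$. For a scalar $c$ to be chosen, put
\[
m=\sigma/H,\qquad p=H\big(x_0-\eps cG(1)m\big),\qquad w=\eps H(x_h-cm).
\]
Since $(A-I)G(1)=-B$,
\[
Hy_0=(A-I)p+Bw,\qquad p^+=Ap+Bw-\eps cG(1)(x_\ell-x_{h_2}).
\]
Take the LKF of \cite{HT} with
\[
|\tilde x|_P^2=|p|_{P_0}^2,\quad Q_1=2qR,\quad Q_2=qR,\quad R_2=R,\quad R_1=S_1=S_2=0,
\]
where $q>0$ will not depend on $\eps$. This functional is positive definite. Let $e^2=|x_\ell|^2+|x_{h_2}|^2$ and $\chi=(p,m,x_h,x_\ell,x_{h_2})$. Since $|x_0|=O(\eps)|\chi|$, we obtain
\begin{equation}\label{master}
\Delta_hV\le\theta^2|x_h-cm|^2-\eta_0|p|^2-qe^2-E+O(\eps)|\chi|^2
\end{equation}
uniformly in $h$, with $E$ as in Lemma~\ref{lm:cyc}. The same calculation bounds $\Pi_h$, with $E_2$ in place of $E$.

\emph{The class $\mathcal V$.} Take $c=1$. Lemma~\ref{lm:cyc} with $t=h-\ell$ and with $t=H$ gives
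\[
|x_h-m|\le\sqrt{E/12}+2e,\qquad |m|\le\sqrt{E/12}+3e .
\]
Since $\theta^2<12$, Young's inequality provides $q,\eta>0$, independent of $\eps$ and $h$, with
\[
E+qe^2\ge\theta^2|x_h-m|^2+\eta\big(E+|m|^2+|x_h|^2+e^2\big).
\]
For small $\eps$, \eqref{master} then gives $\Delta_hV\le-\eta'(E+|\chi|^2)$ with $\eta'>0$. Now take $R_1$ to be a small positive multiple of $R$. This adds a small multiple of $\ell|y_0|^2-\sum_{j=1}^\ell|y_j|^2$. As $y_0$ is linear in $\chi$, every $\Delta_hV$ becomes negative definite.

\emph{The two criteria.} For the diagonal criterion, take $c=6/7$ and $X=\diag\{-R,0,0\}$. For the full criterion, take $c=1$ and
\[
X=\frac12\begin{bmatrix}-1&-3&0\\3&-3&0\\0&0&0\end{bmatrix}\otimes R .
\]
In these two cases, $E_2-5|a_2|^2-5|b_2|^2$ equals, respectively,
\[
|a_0-b_0|^2+3|a_1|^2+3|b_1|^2
\quad\text{and}\quad
\big|b_0-\tfrac12a_0+\tfrac32a_1\big|^2+3\big|b_1-\tfrac12a_0-\tfrac12a_1\big|^2 .
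\]
So the first condition in \eqref{lmi} holds.

On the subspace $e=0$ we have $b_0=-a_0=x_h$, $a_1=x_h-2\nu_2$ and $b_1=x_h-2\nu_3$. For $i=2,3$, the first expression is at least
\[
4|x_h|^2+3|x_h-2\nu_i|^2\ge7\big|x_h-\tfrac67\nu_i\big|^2.
\]
With $\alpha_i=x_h-\nu_i$, the second expression is
\[
9|\alpha_2|^2+3|2\alpha_3-\alpha_2|^2=9|\alpha_3|^2+3|2\alpha_2-\alpha_3|^2 .
\]
In both cases, $E_2\ge\kappa^2|x_h-c\nu_i|^2$ on this subspace for $i=2,3$.

Replace $X$ by $\tau X$ with $\theta^2/\kappa^2<\tau<1$. This turns $E_2$ into $\tau E_2+(1-\tau)(|a|^2_{\tilde R}+|b|^2_{\tilde R})$. The forms $E_2-\theta^2|x_h-c\nu_i|^2$ are now positive definite in $(x_h,\nu_2,\nu_3,\nu_5,\nu_6)$ when $e=0$. After adding $qe^2$ with $q$ large, they are positive definite in these variables together with $x_\ell,x_{h_2}$. They do not depend on $\eps$.

By \eqref{sigma}, $m$ equals $\nu_2$ at $h=h_2$ and $\nu_3$ at $h=h_1$, up to terms with coefficients $O(\eps)$. For small $\eps$, \eqref{master} therefore shows that $\Pi_{h_1}$ and $\Pi_{h_2}$ are negative definite in all entries of $\zeta_0$ except $\nu_1,\nu_4$, on which they do not depend. A small $R_1>0$ makes them negative definite in $\zeta_0$. Adding small multiples of the identity to $P,S_1,S_2$ then meets all conditions of the criterion.
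\end{proof}

To pass the limit $\sqrt{12}$, one must change the functional. The usual step is to put more sums in the augmented vector. Let $\mathcal V_N$ consist of the functionals \eqref{class} in which $V_0$ is a \emph{positive semidefinite} form in $x_0,\dots,x_\ell$ and $N$ sums $\sum_{j=1}^H\psi_r(j)x_{\ell+j}$. The real sequences $\psi_r$ are arbitrary and may depend on the system. Part (i) below adapts the trace argument for Kolmogorov widths \cite{Is}.

\begin{theorem}\label{th:N}
(i) If some $V\in\mathcal V_N$ certifies $[h_1,h_2]$ and $\rho(A_d)>0$, then for every $\eta>0$
\begin{equation}\label{Nbound}
\frac{H}{\pi\sqrt{(1+\eta)(N+1)}}\le\frac1{\rho(A_d)}+\sqrt{\frac H{2\eta}} .
\end{equation}
(ii) Let $N$ be odd. Under the assumptions of Theorem~\ref{th:const}, the largest width $H_N(\eps)$ certified in $\mathcal V_N$ satisfies $\liminf_{\eps\to0}\gamma\eps H_N(\eps)\ge\pi\sqrt N$.
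\end{theorem}

\begin{proof}
(i) Let $v$ be an eigenvector of $A_d$ for an eigenvalue of modulus $\rho=\rho(A_d)$, with $|v|_W=1$. The numbers $\omega_j=|v|_{W_j}^2$ sum to $1$. Let $f_0,\dots,f_H$ be real, with $f_0=f_H=0$ and $\sum_j\psi_r(j)f_j=0$ for all $r$. Take $x_0=\dots=x_\ell=0$ and $x_{\ell+j}=f_jv$. Then $V_0=0\le V_0^+$, and \eqref{diff}, used for every $h$, gives
\begin{equation}\label{point}
\rho^2\max_jf_j^2\le\sum_{j=1}^H\omega_j(f_{j-1}-f_j)^2 .
\end{equation}

Place nodes $0=t_0<\dots<t_H=U$ with gaps $t_j-t_{j-1}=1/(\omega_j+\eta/H)$. Each gap is at most $H/\eta$, and $U\ge H^2/(1+\eta)$ by the Cauchy--Schwarz inequality. Consider the Hilbert space of functions $F$ on $[0,U]$ that vanish at both ends, with squared norm $\int F'^2$. Let $\mathcal M$ be the subspace defined by the $N$ equations $\sum_j\psi_r(j)F(t_j)=0$.

For a unit vector $F\in\mathcal M$ and $f_j=F(t_j)$, the right side of \eqref{point} is at most $1$. Comparing $F(t)$ with its value at the nearest node gives
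\[
|F(t)|\le C:=\rho^{-1}+\sqrt{H/(2\eta)}\qquad\text{for all }t.
\]
An orthonormal basis $(F_i)$ of $\mathcal M$ thus satisfies $\sum_iF_i(t)^2\le C^2$. The form $\int F^2$ has eigenvalues $U^2/(\pi^2r^2)$, $r\ge1$. Its trace on $\mathcal M^\perp$ is at most the sum of the first $N$ of them. Hence
\[
UC^2\ge\sum_i\int F_i^2\ge\sum_{r>N}\frac{U^2}{\pi^2r^2}\ge\frac{U^2}{\pi^2(N+1)},
\]
which proves \eqref{Nbound}.

(ii) Write $N=2K+1$, fix $\theta<\pi\sqrt N$, and use the construction leading to \eqref{master} with $c=0$. Then $m$ does not occur and is dropped from $\chi$. For $\delta>0$ and $|r|\le K$, put
\[
m_r=\frac1H\sum_{j=1}^Hz_r^jx_{\ell+j},\qquad z_r=\exp\frac{2\pi\mathrm ir-\delta}H .
\]
Their real and imaginary parts are spanned by $N$ real sums.

Suppose first that $e=0$, so that $\max_j|x_{\ell+j}|\le\sqrt E$. Let $\hat x_r=H^{-1}\sum_{j=1}^H\exp(2\pi\mathrm irj/H)x_{\ell+j}$. Then $|\hat x_r-m_r|\le\delta\sqrt E$ and $E=\sum_{r=0}^{H-1}4H^2\sin^2(\pi r/H)|\hat x_r|^2$. Fourier inversion and the Cauchy--Schwarz inequality give
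\[
|x_h|\le(s_H+N\delta)\sqrt E+\sum_{|r|\le K}|m_r|,\qquad s_H^2=\sum_{K<r<H-K}\frac1{4H^2\sin^2(\pi r/H)} .
\]
For general $e$, subtracting the linear interpolant gives the same bound with the extra term $(N+1)e$. By dominated convergence,
\[
s_H^2\to\sum_{r>K}\frac1{2\pi^2r^2}<\frac1{\pi^2N}.
\]
Fix $\delta$ so small that $\theta(\lim s_H+N\delta)<1$. There are then constants $C,\eta>0$ such that, for large $H$,
\[
E+C\Big(e^2+\sum_r|m_r|^2\Big)\ge\theta^2|x_h|^2+\eta\big(E+|x_h|^2\big).
\]

Also $m_r^+=z_rm_r+z_r(x_\ell-z_r^Hx_{h_2})/H$, so
\[
H\big(|m_r^+|^2-|m_r|^2\big)\le-\delta|m_r|^2+\frac2\delta e^2+O(\eps)\big(|m_r|^2+e^2\big).
\]
Add $\delta^{-1}(C+1)H\sum_r|m_r|^2$ to the functional and take $q$ large. For small $\eps$, \eqref{master} gives $\Delta_hV\le-\eta'(E+|\chi|^2+\sum_r|m_r|^2)$ with $\eta'>0$. A small $R_1>0$ completes the certificate as before.
\end{proof}

\begin{remark}
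For fixed $N$ and $H\to\infty$, \eqref{Nbound} gives $\rho(A_d)H\le\pi\sqrt{N+1}+o(1)$. For a scalar system, $\gamma=2|B|/(1+A)$, which tends to $\rho(B)$ as $A\to1$. By (ii), the constant $\pi$ cannot be replaced by a smaller one valid for all $N$.
\end{remark}

\begin{remark}\label{rm:old}
An older device \cite{GLWW} is a double sum of the state itself. The term $\sum_{h=h_1}^{h_2}\sum_{j=1}^h|x_j|^2$ has difference at most $(H+1)|x_0|^2-|x_h|^2$. By Lemma~\ref{lm:kyp}, it proves stability for Schur stable $A$ whenever $(H+1)\eps^2\max_{|z|=1}\|G(z)\|^2<1$. This allows widths of order $\eps^{-2}$. If $\rho(B)>0$, then \eqref{Nbound} with $\eta=1$ shows that a functional in $\mathcal V_N$ needs $N$ at least proportional to $H$ to reach such widths.
\end{remark}

\subsection{Examples}

\begin{example}
The system $x(k+1)=\eps x(k-h(k))$, $0<\eps<1$, is asymptotically stable for all bounded delays. Here $\gamma=2$, and Table~\ref{tb} lists the widths given by the preceding results.

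\begin{table}[!ht]
\centering
\caption{Certified widths for $x(k+1)=\eps x(k-h(k))$, to leading order as $\eps\to0$}\label{tb}
\begin{tabular}{ll}\hline
Method & Width $h_2-h_1$\\\hline
Diagonal criterion of \cite{HT} & $\sqrt7/(2\eps)$\\
Full criterion of \cite{HT} & $3/(2\eps)$\\
Best possible in $\mathcal V$ & $\sqrt3/\eps$\\
Best possible in $\mathcal V_N$, $N$ odd & between $\pi\sqrt N/(2\eps)$ and $\pi\sqrt{N+1}/\eps$\\
Double sum of the state (Remark~\ref{rm:old}) & at least $1/\eps^2$\\\hline
\end{tabular}
\end{table}

Theorem~\ref{th:ceiling} also applies without a small parameter. The first example of \cite{HT} has
\[
A=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\qquad A_d=\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.
\]
The matrix $(-I-A)^{-1}A_d$ has the eigenvalue $1/18$. With $z=-1$ and $u=18v$, \eqref{ceiling} becomes $4-36/(H+1)^2\le3888/(H^2-1)$. So no functional in $\mathcal V$ certifies a width above $31$, for any $h_1$. We do not claim that this value is attained.
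\end{example}

\begin{example}\label{ex:quad}
Let $N\ge1$ and $h_1=h_2=\ell=N+2$. We construct a system in $\mathbb R^2$ that is certified by
\begin{equation}\label{Vquad}
V_1(x_0,\mu_0,\dots,\mu_{N-1})+\sum_{j=1}^\ell\sum_{i=1}^jw_j|y_i|^2,\qquad w_j=1+\eta(j-j_0)^2,
\end{equation}
for some quadratic form $V_1$ and some $\eta>0$. No functional \eqref{Vtriple} with $V_1$ a form in the same variables certifies it. Thus Theorem~\ref{th:elim} does not extend to quadruple sums.

\emph{The weights.} The sequence $q_j=(-1)^j\binom{N+1}{j-1}$ spans the orthogonal complement of the polynomials of degree at most $N$ on $\{1,\dots,\ell\}$. The sum $\sum_jq_j\exp(-\mathrm i\vartheta(j-j_0))$ is a nonzero constant times $f(\vartheta)=\sin^{N+1}(\vartheta/2)$. For small $\vartheta>0$, put $z=\exp(\mathrm i\vartheta)$ and $\eta=f(\vartheta)/f''(\vartheta)$. Then $\eta$ is positive, tends to zero with $\vartheta$, and
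\begin{equation}\label{orth}
\sum_jw_jq_jz^{-j}=0,\qquad \sum_jq_jz^{-j}\ne0 .
\end{equation}

For $|\lambda|=1$, $\lambda\ne1$, and $\delta\in\mathbb C$, consider complex scalar histories with $x_0=1$, $x_\ell=\delta$ and $\mu_r^+=\lambda\mu_r$ for $r<N$. The shift acts on these moments by a unipotent matrix, plus terms in $x_0,x_\ell$. The conditions therefore determine the moments, and so determine $y$ up to a multiple of $q$. Let $F_w(\lambda,\delta)$ be the maximum of $\sum_jw_j(|\lambda-1|^2-|y_j|^2)$ over these histories. Define $F_1$ in the same way with unit weights. Both functions are continuous, and \eqref{orth} gives
\[
F_w(z,z^{-\ell})=0<F_1(z,z^{-\ell}).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{bounded}
F_w(\lambda,\delta)\ge0\quad\Longrightarrow\quad|1-\delta|^2\le|\lambda-1|^2\sum_jw_j\sum_jw_j^{-1}.
\end{equation}
The set $D=\{\delta:F_w(z,\delta)\ge0\}$ is thus a closed disc, possibly a point, with $z^{-\ell}$ on its boundary. For small $\vartheta$ it does not contain $-1$. Hence there are points of the unit circle outside $D$ arbitrarily close to $z^{-\ell}$. Choose one, $\delta_0$, with $F_1(z,\delta_0)>0$.

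\emph{The system.} Choose $b\ne0$ so that the line $\delta_0+(\mathrm iz/b)\mathbb R$ misses $D$. The point $z^{-\ell}$ is not on this line. After changing the sign of $b$ if necessary, we have $\mathrm{Re}\,[\bar zb(z^{-\ell}-\delta_0)]<0$. On $\mathbb C\simeq\mathbb R^2$, consider
\[
x(k+1)=(z-\eps b\delta_0)x(k)+\eps b\,x(k-\ell).
\]
One characteristic root is $z+\eps b(z^{-\ell}-\delta_0)+O(\eps^2)$, and the others tend to zero with $\eps$. The system is therefore asymptotically stable for small $\eps>0$.

\emph{A certificate \eqref{Vquad} exists.} For $x_0=1$, the equation $x_{-1}=\lambda$ means $x_\ell=\delta(\lambda):=\delta_0+(\lambda-z)/(\eps b)$. For small $\eps$, we have $F_w(\lambda,\delta(\lambda))<0$ for all $|\lambda|=1$, $\lambda\neq1$. Otherwise, along a sequence $\eps\to0$, \eqref{bounded} would keep $\delta(\lambda)$ bounded and force $\lambda\to z$. A limit point of $\delta(\lambda)$ would lie both on the chosen line and in $D$.

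Apply Lemma~\ref{lm:kyp} with state $(x_0,\mu_0,\dots,\mu_{N-1})$ and input $x_\ell$. Let $M$ be the maximum of $\sum_jw_j(|y_0|^2-|y_j|^2)$ over histories with these data. For $\lambda\ne1$, nonzero data have $x_0\ne0$, and the hypothesis has just been checked. For $\lambda=1$ we have $y_0=0$. Then $M<0$ unless the data come from an equilibrium, which must be zero.

The lemma gives $V_1$ for which the difference of \eqref{Vquad} is negative whenever the data are nonzero. When they vanish, the difference is $-\sum_jw_j|y_j|^2$. It is thus negative definite, and stability makes \eqref{Vquad} positive definite.

\emph{No certificate \eqref{Vtriple} exists.} By Theorem~\ref{th:elim}, we may assume $S=0$. The real matrices $A,A_d$ have a common eigenvector $v\in\mathbb C^2$, with eigenvalues $z-\eps b\delta_0$ and $\eps b$. Multiply the maximizing history for $F_1(z,\delta_0)$ by $v$. The differences of $V_1$ and of the term with $Q$ vanish, because $|z|=|\delta_0|=1$. Hence $\Delta_\ell V=F_1(z,\delta_0)|v|_R^2>0$, a contradiction.
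\end{example}

\section{Conclusion}

We have bounded what summation inequalities can obtain from the functional of Hien and Trinh. On the fixed segment, under relaxed positivity, triple sums are redundant and the single Bessel inequality is lossless, whereas quadruple sums can help. For Schur stable $A$ and a weak, non-nilpotent delayed term, the certified width can be improved within $\mathcal V$ by exactly the asymptotic factor $2/\sqrt3$. With $N$ auxiliary sums in a positive semidefinite form, it grows only as $\sqrt N$. The largest possible improvement outside the weak-coupling limit is not determined here.

\end{document}
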